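# A covering proof of the existence of global saddle points for a class of augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Yang showed that, for their class of monotone augmented Lagrangians, a multiplier which gives a local saddle point at every global solution also gives global saddle points for large penalty parameters. They assume that the objective and the constraint functions are bounded below, and that some set of nearly feasible, nearly optimal points is bounded. We prove this theorem directly from one inequality and one finite subcover. The proof does not use continuity of the augmenting function, and it gives a single penalty threshold for all global solutions. The same inequality yields their zero duality gap theorem for problems whose perturbation function is lower semicontinuous at zero.

**Keywords:** non-convex optimization; augmented Lagrangian; global saddle point; duality gap

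**AMS Subject Classifications:** 90C26; 90C46

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be closed and let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be continuous. This note concerns the problem

$$(P)\qquad \min\{f(x):x\in X_0\},\qquad X_0=\{x\in X: g_i(x)\le 0,\ i=1,\dots,m\},$$

whose feasible set $X_0$ is assumed to be non-empty. An augmented Lagrangian $L(x,\lambda,c)$ for $(P)$ depends on a multiplier $\lambda\in\mathbb R^m_+$ and a penalty parameter $c>0$. For a given $c$, the pair $(x^*,\lambda^*)\in X\times\mathbb R^m_+$ is a *global saddle point* when

$$L(x^*,\lambda,c)\le L(x^*,\lambda^*,c)\le L(x,\lambda^*,c)\qquad(x\in X,\ \lambda\ge0).\tag{1.1}$$

It is a *local saddle point* when (1.1) holds with $x$ restricted to a neighbourhood of $x^*$ in $X$. Second-order conditions typically produce local saddle points, whereas duality requires global ones.

Augmented Lagrangians go back to Hestenes [6] and Powell [8], and their non-convex duality theory to Rockafellar [9]. Sun, Li and McKinnon [12] obtained local and global saddle points for four families, and Wang and Li [13] extended the global results. The main theorem of Liu and Yang [7, Theorem 3.3] passes from local to global saddle points for an axiomatically defined class, allowing $X$ to be unbounded and $(P)$ to have many solutions. Necessary and sufficient conditions were later given by Wang, Liu and Qu [14]. Dolgopolik [2–4] organized results of this kind into a *localization principle*, and extended it to well-posed infinite-dimensional problems in [5].

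The proof in [7] divides $X$ into three regions. Two are handled by estimates. In the third, a sequence of counterexamples is assumed, and two further arguments by contradiction show that a cluster point is feasible and optimal. The localization principle [3, Theorems 3.1 and 3.2] also proceeds by contradiction, using a sequence of minimizers of $L(\cdot,\lambda^*,c)$. To apply it here, one must still prove that the minimizers stay bounded and that their cluster points solve $(P)$.

We show that the analysis of cluster points can be omitted altogether. A single inequality controls all points whose infeasibility or excess cost is greater than $\alpha$. It holds for every $\alpha>0$, and the open sets it controls exhaust the non-optimal points. The local hypothesis covers the optimal points, and a finite subcover completes the proof. No sequence, minimizer of $L$ or argument by contradiction is needed.

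The ingredients have precedents. The inequality merges the estimates in Cases 1 and 2 of the proof in [7] by treating the objective as one more constraint, a device familiar from nonlinear Lagrangians [10]. The compactness step is the one behind Dini's theorem [11, Theorem 7.13]. The closest covering argument that we know in penalty theory is Dolgopolik's proof of a calmness criterion [1, Theorem 2]. It works on a compact set, uses joint lower semicontinuity, and covers the solution set and the remaining points in two separate rounds. Our contribution is the shorter proof, in which the estimate needed at infinity also disposes of every non-optimal point. Our detailed comparison is with the proofs in [1,3,7]; the other works are cited for their results.

Section 2 proves the inequality and deduces the zero duality gap theorem. Section 3 proves the main theorem and closes with an example on its hypotheses.

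## 2. The augmented Lagrangian and the duality gap

We keep the notation of [7]. For $\alpha\ge0$, put

$$G(\alpha)=\{x\in X: g_i(x)\le\alpha,\ i=1,\dots,m\},\qquad v(\alpha)=\inf_{x\in G(\alpha)}f(x),$$

$$F(\alpha)=\{x\in X: f(x)\le v(0)+\alpha\}.$$

Two lower bounds will be used.

**Assumption 1.** The function $f$ is bounded below on $X$.

**Assumption 2.** The functions $g_1,\dots,g_m$ are bounded below on $X$.

Under Assumption 1 the optimal value $v(0)$ is finite, and the set of global solutions of $(P)$ is

$$G^*=G(0)\cap F(0)=\bigcap_{\alpha>0}\bigl(G(\alpha)\cap F(\alpha)\bigr).\tag{2.1}$$

The augmented Lagrangian and its dual value are

$$L(x,\lambda,c)=f(x)+\sum_{i=1}^mP(g_i(x),\lambda_i,c),\qquad \operatorname{val}(D)=\sup_{\lambda\ge0,\ c>0}\ \inf_{x\in X}L(x,\lambda,c),$$

where $P:\mathbb R\times[0,\infty)\times(0,\infty)\to\mathbb R\cup\{+\infty\}$. In [7], $P$ is also required to be finite and continuous; we need neither property. The conditions on $P$ that we take from [7] are the following.

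**(A1)** For every $t\ge0$, as $c\to+\infty$, the value $P(s,t,c)$ tends to $+\infty$ if $s>0$ and to $0$ if $s\le0$.

**(A1′)** The same as (A1), except that the limit $+\infty$ is required only for $t>0$.

**(A2)** The function $P$ is non-decreasing in $s$ and in $c$, with $P(0,t,c)=0$ and $P(s,0,c)\ge0$.

Condition (A2) gives at once

$$L(x,\lambda,c)\le f(x)\le L(x,0,c)\qquad(x\in X_0,\ \lambda\ge0,\ c>0).\tag{2.2}$$

**Lemma 2.1.** *Let Assumptions 1 and 2, (A1) and (A2) hold, and fix $\lambda\ge0$, $r\in\mathbb R$ and $\alpha>0$. Then there is $c>0$ such that $L(x,\lambda,c)\ge r$ for every $x\in X$ with*

$$\max\{f(x)-r,\ g_1(x),\dots,g_m(x)\}>\alpha.$$

*If all $\lambda_i$ are positive, (A1′) may replace (A1).*

*Proof.* Put $g_0=f-r$, $p_0(s,c)=s$ and $p_i(s,c)=P(s,\lambda_i,c)$ for $i\ge1$. Let $b\le0$ be a common lower bound of $g_0,\dots,g_m$ on $X$. If $g_j(x)>\alpha$ for some $j\in\{0,\dots,m\}$, monotonicity in $s$ gives

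$$L(x,\lambda,c)-r=\sum_{i=0}^mp_i(g_i(x),c)\ \ge\ p_j(\alpha,c)+\sum_{i\ne j}p_i(b,c).$$

The right-hand side does not involve $x$. As $c\to+\infty$, it tends to $\alpha$ if $j=0$ and to $+\infty$ otherwise. Hence for large $c$ it is positive for all $m+1$ values of $j$. ∎

The lemma already gives [7, Theorem 2.1]. This consequence is not used in Section 3.

**Theorem 2.1.** *Let Assumptions 1 and 2 and (A2) hold, together with (A1) or (A1′). If $v$ is lower semicontinuous at $0$, then $\operatorname{val}(D)=v(0)$.*

*Proof.* By (2.2), $\operatorname{val}(D)\le v(0)$. Given $r<v(0)$, lower semicontinuity provides $\alpha>0$ with $v(\alpha)>r+\alpha$. Every $x\in X$ then either lies outside $G(\alpha)$ or satisfies $f(x)-r>\alpha$. Lemma 2.1 with $\lambda=(1,\dots,1)$ therefore applies on all of $X$, and $\operatorname{val}(D)\ge r$. Now let $r\uparrow v(0)$. ∎

## 3. Existence of global saddle points

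The following theorem contains [7, Theorem 3.3]. There, the local saddle property is assumed for all large $c$, and the stated threshold $c^*$ may depend on $x^*$.

**Theorem 3.1.** *Let Assumptions 1 and 2, (A1) and (A2) hold, and let $\lambda^*\ge0$. Assume that*

*(i) for each $z\in G^*$, the pair $(z,\lambda^*)$ is a local saddle point for some parameter $c_z>0$;*

*(ii) $G(\alpha_0)\cap F(\alpha_0)$ is bounded for some $\alpha_0>0$.*

*Then there is $c^*>0$ such that $(x^*,\lambda^*)$ is a global saddle point for every $x^*\in G^*$ and every $c\ge c^*$.*

*Proof.* Call a relatively open set $U\subseteq X$ *good* if there is $c>0$ such that $L(x,\lambda^*,c)\ge v(0)$ for all $x\in U$. By (A2) this inequality persists when $c$ increases, so a finite union of good sets is good.

For each $\alpha>0$, the relatively open set

$$U_\alpha=X\setminus\bigl(G(\alpha)\cap F(\alpha)\bigr)$$

is good by Lemma 2.1 with $\lambda=\lambda^*$ and $r=v(0)$. By (2.1), these sets cover $X\setminus G^*$. Each $z\in G^*$ also lies in a good set, because (i) and (2.2) give

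$$L(x,\lambda^*,c_z)\ge L(z,\lambda^*,c_z)\ge L(z,0,c_z)\ge f(z)=v(0)$$

for all $x\in X$ near $z$.

Thus the good sets cover $X$. Finitely many of them cover the closed bounded set $G(\alpha_0)\cap F(\alpha_0)$, and $U_{\alpha_0}$ covers the rest. So $X$ itself is good, with some parameter $c^*$. Together with (2.2), this yields

$$L(x^*,\lambda,c)\le v(0)\le L(x,\lambda^*,c)\qquad(x^*\in G^*,\ x\in X,\ \lambda\ge0,\ c\ge c^*).$$

Taking $x=x^*$ and $\lambda=\lambda^*$ shows that the middle term equals $L(x^*,\lambda^*,c)$, which proves (1.1). ∎

**Remark 3.1.** Continuity of $f$ and the $g_i$ served only to make $G(\alpha)\cap F(\alpha)$ closed. The proof is therefore unchanged for lower semicontinuous real functions on any topological space $X$, provided that "bounded" in (ii) is replaced by "compact". By the last sentence of Lemma 2.1, it also works under (A1′) when all $\lambda_i^*$ are positive.

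Condition (i) is necessary for the conclusion, since a global saddle point is a local one. The next example shows that none of Assumption 1, Assumption 2 and (ii) can simply be deleted from the theorem.

**Example 3.1.** Take $m=1$, $X=\{0,1,2,\dots\}\subset\mathbb R$, $\lambda^*=1$ and

$$P(s,t,c)=\begin{cases}ts+cs^2,&s\ge0,\\[2pt]-\dfrac tc\ln(1-cs),&s<0.\end{cases}$$

Conditions (A1) and (A2) hold, since for $s<0$ the quotient $\ln(1+c|s|)/c$ decreases to $0$ as $c$ increases. Set $f(0)=g_1(0)=0$, and define $f$ and $g_1$ at the integers $k\ge1$ by one row of the table. Extend both functions continuously to $\mathbb R$.

| $f(k)$ | $g_1(k)$ | Only hypothesis that fails | $L(k,1,c)$ |
|---|---|---|---|
| $-k$ | $1$ | Assumption 1 | $-k+1+c$ |
| $1$ | $-k$ | Assumption 2 | $1-c^{-1}\ln(1+ck)$ |
| $-1$ | $1/k$ | (ii) | $-1+1/k+c/k^2$ |

In each row $G^*=\{0\}$ and $v(0)=0$. Condition (i) holds because $0$ is isolated in $X$ and $L(0,\lambda,c)=0$ for all $\lambda$ and $c$. In the first two rows, (ii) holds with $\alpha_0=1/2$. However, for every fixed $c$, the last column is negative when $k$ is large. Hence $(0,\lambda^*)$ is not a global saddle point for any $c$.

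## References

Theorem numbers for [1] and [3] refer to the arXiv versions.

[1] M.V. Dolgopolik, *Smooth exact penalty functions: a general approach*, Optim. Lett. 10 (2016), pp. 635–648; arXiv:1801.06567.

[2] M.V. Dolgopolik, *Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle*, Math. Program. 166 (2017), pp. 297–326; arXiv:1802.03046.

[3] M.V. Dolgopolik, *A unified approach to the global exactness of penalty and augmented Lagrangian functions I: parametric exactness*, J. Optim. Theory Appl. 176 (2018), pp. 728–744; arXiv:1709.07073.

[4] M.V. Dolgopolik, *Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property*, J. Global Optim. 71 (2018), pp. 237–296; arXiv:1707.05747.

[5] M.V. Dolgopolik, *Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems*, preprint (2025), arXiv:2508.16462.

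[6] M.R. Hestenes, *Multiplier and gradient methods*, J. Optim. Theory Appl. 4 (1969), pp. 303–320.

[7] Q. Liu and X.M. Yang, *Zero duality and saddle points of a class of augmented Lagrangian functions in constrained non-convex optimization*, Optimization 57 (2008), pp. 655–667.

[8] M.J.D. Powell, *A method for nonlinear constraints in minimization problems*, in *Optimization*, R. Fletcher, ed., Academic Press, New York, 1969, pp. 283–298.

[9] R.T. Rockafellar, *Augmented Lagrange multiplier functions and duality in nonconvex programming*, SIAM J. Control 12 (1974), pp. 268–285.

[10] A.M. Rubinov, X.X. Huang, and X.Q. Yang, *The zero duality gap property and lower semicontinuity of the perturbation function*, Math. Oper. Res. 27 (2002), pp. 775–791.

[11] W. Rudin, *Principles of Mathematical Analysis*, 3rd ed., McGraw-Hill, New York, 1976.

[12] X.L. Sun, D. Li, and K. McKinnon, *On saddle points of augmented Lagrangians for constrained nonconvex optimization*, SIAM J. Optim. 15 (2005), pp. 1128–1146.

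[13] C.Y. Wang and D. Li, *Unified theory of augmented Lagrangian methods for constrained global optimization*, J. Global Optim. 44 (2009), pp. 433–458.

[14] C.Y. Wang, Q. Liu, and B. Qu, *Global saddle points of nonlinear augmented Lagrangian functions*, J. Global Optim. 68 (2017), pp. 125–146.
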